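\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\I_{\mathsf{d}}}
\newcommand{\IR}{\I_{\mathsf{R}}}
\newcommand{\IMC}{\I_{\mathsf{MC}}}
\newcommand{\Sh}{\mathrm{Shapley}}
\newcommand{\Val}{\mathrm{Val}_{\mu}}
\newcommand{\FPP}{\mathrm{FP}^{\#\mathrm{P}}}
\newcommand{\DM}{\Delta_{\leftrightarrow}}

\title{The Shapley Value of the Repair Cost under Functional Dependencies:\\
A Full Dichotomy and Tight Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic measure of the inconsistency of a database is its repair cost: the least number of tuples whose deletion restores consistency. The Shapley value divides this cost among the tuples. Livshits and Kimelfeld studied the data complexity of this division for functional dependencies (FDs) and left its classification incomplete. We complete it. The value is computable in polynomial time if the FD set is equivalent to one whose left-hand sides form a chain, and it is $\FPP$-complete otherwise. The same dichotomy holds for the drastic measure and the number of repairs, and for every regular semivalue with efficiently computable rational weights, including the Banzhaf value. We also settle approximation for the FD sets on the hard side of the known dichotomy for the repair cost. On $n$ tuples, ratio $n$ and additive error $1/2$ are trivial to achieve for the Shapley value of the cost. We prove that ratio $n^{1-\epsilon}$ and additive error $1/2-\epsilon$ are both NP-hard.
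\end{abstract}

\section{Introduction}

An inconsistency measure summarizes in one number how badly a database violates its constraints. A person who cleans the database also needs to know which tuples account for that number. A standard answer, developed for knowledge bases by Hunter and Konieczny~\cite{HK10}, treats the tuples as players of a cooperative game and assigns to each its \emph{Shapley value}~\cite{Sha53}. This is the expected increase in the measure that the tuple causes when the tuples are inserted in a random order.

\begin{exa}
A relation over $(\mathrm{driver},\mathrm{van})$ should be a one-to-one assignment, so each attribute determines the other. Suppose that it consists of
\[
f_1=(\mathtt{Ann},1),\quad f_2=(\mathtt{Ann},2),\quad f_3=(\mathtt{Bob},2),\quad f_4=(\mathtt{Bob},3).
\]
Consecutive tuples conflict, and two deletions are needed for consistency. The Shapley value charges $5/12$ of a deletion to each of $f_1$ and $f_4$, and $7/12$ to each of $f_2$ and $f_3$. For any relation under these constraints, the total cost can be found by bipartite matching. We will see that dividing it is \#P-hard.
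\hfill$\Diamond$
\end{exa}

Livshits and Kimelfeld~\cite{LK22} analyzed the data complexity of this attribution for functional dependencies (FDs). They proved a dichotomy for the drastic measure $\Id$ and for the number of repairs $\IMC$: the Shapley value is in polynomial time if the FD set has an \emph{lhs chain} up to equivalence, and is $\FPP$-complete if it does not. For the cost $\IR$ of a cardinality repair, they obtained a partial classification. An lhs chain again gives tractability. At the other end are the FD sets that are not \emph{simplifiable}, for which $\IR$ itself is NP-hard~\cite{LKR20}; there the Shapley value inherits this hardness and has no FPRAS, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. They asked three questions which, to our knowledge, have remained open.
\begin{enumerate}
\item What is the complexity for $\IR$ under the remaining FD sets, such as $\{A\to B,B\to A\}$?
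\item Is there a constant-ratio approximation for $\IR$ when there is no FPRAS?
\item Do the lower bounds extend to other attribution functions, such as the Banzhaf value?
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Data complexity of attribution. Bold entries are the new lower bounds. The last row applies to every effective regular semivalue; for the Shapley value of $\Id$ and $\IMC$ it is due to~\cite{LK22}.}
\label{tab:results}
\medskip
\begin{tabular}{l||c|c|c}
 & lhs chain & no lhs chain, simplifiable & not simplifiable\\\hline\hline
$\IR$, exact Shapley & PTime~\cite{LK22} & \multicolumn{2}{c}{\textbf{\boldmath$\FPP$-complete}}\\\hline
$\IR$, approximate Shapley & PTime~\cite{LK22} & FPRAS~\cite{LK22} & \textbf{\boldmath ratio $n^{1-\epsilon}$ is NP-hard}\\\hline
$\Id,\IR,\IMC$, exact semivalue & PTime & \multicolumn{2}{c}{\textbf{\boldmath$\FPP$-complete}}\\\hline
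\end{tabular}
\end{table}

In this article we answer all three questions; see Table~\ref{tab:results}. Our first result (Theorem~\ref{thm:dichotomy}) is that the lhs chain is the boundary of tractability for $\IR$ as well. In fact, it is the boundary for each of the three measures under every \emph{semivalue} whose weights are positive, rational and efficiently computable.

Our second result (Theorem~\ref{thm:gap}) concerns approximation. For every FD set that is not simplifiable, it is NP-hard to tell whether the Shapley value for $\IR$ is at most $n^{-2+\epsilon}$ or close to $1$, where $n$ is the number of tuples. Every nonzero value lies between $n^{-2}$ and $1$, so the gap spans almost the entire possible range. It excludes every constant ratio, and shows that the trivial ratio $n$ has the optimal exponent, unless $\mathrm{P}=\mathrm{NP}$.

Both results face the same obstacle. Every tuple is a player, so any part of a reduction may be missing from a coalition. We overcome it with a gadget that, in a random coalition, almost always behaves as a single tuple that is present. Building reliable components from unreliable ones is an idea that goes back to Moore and Shannon~\cite{MS56}.

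The closest hardness result outside databases is due to Aziz and de Keijzer~\cite{AK14}. It concerns matching games whose players are the vertices, whereas under $\{A\to B,B\to A\}$ the players are the edges. We use a general form of the interpolation argument found in their work and in~\cite{LBKS20,LK22}. For query answering, Banzhaf values and other Shapley-like scores have been studied in~\cite{ADFKO23,KMSB24,BFL25}; see also the survey~\cite{BKLM23}.

Section~\ref{sec:prelim} gives the background, and Section~\ref{sec:semi} states the dichotomy. We prove the lower bounds for $\IR$ in Section~\ref{sec:R}, and those for $\Id$ and $\IMC$ in Section~\ref{sec:other}. Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Database Concepts}
A \emph{database} is a finite set of tuples, called \emph{facts}, over a fixed sequence of attributes. Two facts \emph{violate} an FD $X\to Y$ if they agree on $X$ but not on $Y$. They \emph{conflict} under an FD set $\Delta$ if they violate one of its members. A set of facts is \emph{consistent} if it has no conflicts. Two FD sets are \emph{equivalent} if they have the same consistent sets. A \emph{repair} of a database is an inclusion-maximal consistent subset.

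An FD set has an \emph{lhs chain} if its left-hand sides are totally ordered by inclusion. It is \emph{simplifiable} if it can be emptied by repeating the following step~\cite{LKR20,LK22}. Discard the trivial FDs. Then, if any remain, take attribute sets $X$ and $Y$, not both empty, that have the same closure and are such that every left-hand side contains $X$ or $Y$, and erase the attributes of $X\cup Y$ from all FDs.

A \emph{fact-wise reduction} from $\Delta'$ to $\Delta$ is an injective, polynomial-time map from the facts over the schema of $\Delta'$ to those over the schema of $\Delta$, such that two facts conflict exactly when their images do. We use the following known reductions.

\begin{thm}\label{thm:factwise}
Let $\Delta$ be an FD set.
\begin{enumerate}
\item \textup{(\cite{LK17}; see also \cite[Section~5]{LK22})} If $\Delta$ is not equivalent to an FD set with an lhs chain, then there is a fact-wise reduction to $\Delta$ from $\DM=\{A\to B,B\to A\}$ over $(A,B)$.
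\item \textup{(\cite{LKR20}, hardness side of the dichotomy for optimal subset repairs)} If $\Delta$ is not simplifiable, then there is a fact-wise reduction to $\Delta$ from one of the following sets over $(A,B,C)$:
\begin{align*}
\Delta_1&=\{A\to B,\ B\to C\}, & \Delta_2&=\{A\to C,\ B\to C\},\\
\Delta_3&=\{AB\to C,\ C\to B\}, & \Delta_4&=\{AB\to C,\ AC\to B,\ BC\to A\}.
\end{align*}
\end{enumerate}
\end{thm}

A database over $(A,B)$ is the edge set of a simple bipartite graph, and its consistent subsets under $\DM$ are the matchings.

\subsection{Shapley Value and Semivalues}
A \emph{$p$-sample} of a finite set keeps each element independently with probability $p$. Let $v$ be a real function on the subsets of a finite set $D$, and let $f\in D$. We write
\[
\partial_f(p)=\mathbb{E}\big[v(E\cup\{f\})-v(E)\big],\qquad\text{where $E$ is a $p$-sample of $D\setminus\{f\}$.}
\]
Each probability measure $\mu$ on $[0,1]$ defines a \emph{semivalue}~\cite{DNW81}, which assigns to $f$ the number $\int\partial_f\,d\mu$. When $|D|=n$, a coalition of size $k$ thus has the weight
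\[
w(n,k)=\int p^k(1-p)^{n-1-k}\,d\mu(p).
\]
The uniform measure gives $w(n,k)=k!\,(n-1-k)!/n!$, that is, the Shapley value~\cite{Owe72}. The point mass at $1/2$ gives the Banzhaf value.

A semivalue is \emph{regular} if all its weights are positive; equivalently, $\mu$ gives positive mass to the open interval $(0,1)$. We call it \emph{effective} if the weights are rational and computable in time polynomial in $n$; equivalently, the moments $\int p^k\,d\mu$ are rational and computable in time polynomial in $k$. The Shapley and Banzhaf values have both properties.

\subsection{Complexity}
The schema, the FD set and the semivalue are fixed, and the input is a database with one of its facts. Completeness for $\FPP$ is under polynomial-time Turing reductions. A number $a$ approximates $v\ge0$ with \emph{ratio} $\rho$ if $v/\rho\le a\le\rho v$, and with \emph{additive error} $\epsilon$ if $|a-v|\le\epsilon$.

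For some semivalues we compute in a fixed real algebraic number field, representing numbers by their coordinates in a basis over $\mathbb{Q}$. Arithmetic, comparison and the solution of linear systems then take polynomial time. For the Shapley and Banzhaf values, this field is $\mathbb{Q}$.

\section{Semivalues of Inconsistency Measures}\label{sec:semi}

We study three measures of a database $D$, leaving $\Delta$ implicit.
\begin{itemize}
\item $\Id(D)$ is $0$ if $D$ is consistent and $1$ if it is not.
\item $\IR(D)=|D|-\alpha(D)$, where $\alpha(D)$ is the largest size of a consistent subset of $D$.
\item $\IMC(D)$ is the number of repairs of $D$.
\end{itemize}
We denote by $\Val(D,\Delta,f,\I)$ the semivalue of $f$ for $v=\I$, and by $\Sh(D,\Delta,f,\I)$ its Shapley value. Only differences of $\I$ occur in the definition, so it is harmless that $\IMC(\emptyset)=1$.

\begin{thm}\label{thm:dichotomy}
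Let $\mu$ define an effective regular semivalue, let $\I\in\{\Id,\IR,\IMC\}$, and let $\Delta$ be an FD set. Computing $\Val(D,\Delta,f,\I)$ from $D$ and $f$ takes polynomial time when $\Delta$ has an lhs chain up to equivalence, and is $\FPP$-complete for every other $\Delta$.
\end{thm}

Some assumption of regularity is needed. If $\mu$ is concentrated on $\{0,1\}$, then the value is a fixed multiple of $\I(D)-\I(D\setminus\{f\})$, which for $\Id$ is always easy to compute.

\paragraph{Preliminary analysis.}
The three measures depend only on which pairs of facts conflict. Hence, fact-wise reductions preserve their semivalues, and by Theorem~\ref{thm:factwise}(1) it is enough to prove the hardness side for $\DM$.

For the upper bounds, let $T_k(D)$ be the sum of $\I(E)$ over the $k$-element subsets $E$ of $D$. Separating the subsets that contain $f$ from the others gives the following.

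\begin{obs}\label{obs:sums}
With $n=|D|$ and $D'=D\setminus\{f\}$, we have
\[
\Val(D,\Delta,f,\I)=\sum_{k=0}^{n-1}w(n,k)\big(T_{k+1}(D)-T_{k+1}(D')-T_k(D')\big).
\]
\end{obs}

For the lower bounds, we pass from an integral to a single sampling probability.

\begin{lem}\label{lem:point}
For every effective regular $\mu$ there is an algebraic number $\theta\in(0,1)$ with the following property. Let $P$ be an unknown rational polynomial of degree at most $M$. Then $P(\theta)$ can be computed exactly, in polynomial time, from the first $M+O(1)$ numbers
\[
b_r=\int(1-p)^rP(p)\,d\mu(p),\qquad r=0,1,2,\dots
\]
\end{lem}
\begin{proof}
Suppose that $\mu$ has infinite support, and write $P(p)=\sum_{i=0}^Mc_i(1-p)^i$. Then $b_r=\sum_ic_i\int(1-p)^{r+i}d\mu$ for $r=0,\dots,M$. The matrix of this system is computable in polynomial time. It is positive definite, since $\int Q^2d\mu>0$ for every nonzero polynomial $Q$. So we recover $P$ and can take $\theta=1/2$.

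Now suppose that the support is $\{\theta_1,\dots,\theta_\ell\}$, with masses $\mu_1,\dots,\mu_\ell>0$. The Gram matrix of $1,p,\dots,p^\ell$ with respect to $\mu$ is rational and singular. A nonzero rational vector in its kernel gives a nonzero rational polynomial that vanishes on the support, so the $\theta_i$ are algebraic. The masses lie in the field generated by the $\theta_i$, as they are determined from the moments by a Vandermonde system. The equations $b_r=\sum_i(1-\theta_i)^r\mu_iP(\theta_i)$ for $r<\ell$ form another fixed Vandermonde system, which yields every $P(\theta_i)$. By regularity, some $\theta_i$ lies in $(0,1)$.
\end{proof}

\section{Measure $\IR$: The Repair Cost}\label{sec:R}

We first develop the gadget that both lower bounds use. We then apply it to exact computation and to approximation.

\subsection{Simulating Permanent Facts}
A \emph{network} is a finite family of nonempty finite sets. We call the sets \emph{items} and their elements \emph{sites}. A \emph{packing} is a family of pairwise disjoint items, and $\alpha(S)$ is the largest size of a packing contained in $S$. A database \emph{realizes} a network if its facts are in bijection with the items so that two facts conflict exactly when their items intersect. We then identify facts with items, and $\IR(S)=|S|-\alpha(S)$. In particular, every simple bipartite graph is a network that is realized under $\DM$.

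A site is \emph{busy} in $S$ if every maximum packing of $S$ uses it. Otherwise it is \emph{free}.

\begin{lem}\label{lem:busy}
\leavevmode
\begin{enumerate}
\item Let $f=\{u,u'\}$, where $u'$ is in no item of $S$. Then $\IR(S\cup\{f\})-\IR(S)$ is $1$ if $u$ is busy in $S$, and $0$ if it is free.
\item Let $V_1,\dots,V_\ell$ be pairwise disjoint sets of sites that do not contain $u$. Let $S_i$ be a set of items within $V_i$, let $v_i\in V_i$, and let $J\subseteq\{1,\dots,\ell\}$. Then $u$ is busy in $\bigcup_iS_i\cup\{\{u,v_i\}:i\in J\}$ if and only if $v_i$ is free in $S_i$ for some $i\in J$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), adding $f$ increases $\alpha$ exactly when some maximum packing of $S$ avoids $u$. For (2), the largest packing that avoids $u$ has size $\sum_i\alpha(S_i)$. A packing that contains $\{u,v_i\}$ can exceed this size exactly when some maximum packing of $S_i$ avoids $v_i$.
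\end{proof}

Let $H$ be a network with a designated set $L$ of items, called \emph{links}; these are the items that we would like to be always present. The other items are \emph{plain}. Each link is partitioned into two nonempty \emph{ends} $U$ and $U'$. For $N\ge2$, the network $H^{(N)}$ is obtained by replacing each link with a \emph{gadget}. The gadget has its own new sites $\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_N$ and the items
\[
U\cup\{\xi_i\},\qquad \{\xi_i,\zeta_j\},\qquad \{\zeta_j\}\cup U'\qquad(1\le i,j\le N).
\]
We call the items $\{\xi_i,\zeta_j\}$ \emph{inner}. If $H$ is a simple bipartite graph, then so is $H^{(N)}$.

A set $S\subseteq H^{(N)}$ is \emph{good} if, within every gadget, it contains both a packing of $N$ inner items and a packing of $N+1$ items. We write $S^\circ$ for the subset of $H$ that consists of all links and the plain items of $S$.

\begin{lem}\label{lem:gadget}
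\leavevmode
\begin{enumerate}
\item If $S$ is good, then $\alpha(S)=\alpha(S^\circ)+N|L|$, and a site of $H$ is busy in $S$ if and only if it is busy in $S^\circ$.
\item A $p$-sample of $H^{(N)}$ fails to be good with probability at most $13|L|N^2e^{-pN/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Take a packing of $S^\circ$. Replace each of its links by $N+1$ disjoint items of the gadget, and add $N$ disjoint inner items from every other gadget. This gives a packing of $S$ with $N|L|$ more items.

Conversely, take a packing of $S$ and consider one gadget. At most one chosen item contains $U$, and every other item of the gadget contains some $\zeta_j$. So at most $N+1$ items of the gadget are chosen, and equality requires that one of them contain $U$. By symmetry, equality also requires that one contain $U'$. Replace the items of each gadget that attains equality by its link, and drop the items of the other gadgets. The result is a packing of $S^\circ$, and its size has decreased by at most $N|L|$. This proves the equation.

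To compare the status of a site $u$, apply the equation also after adding a plain item $\{u,u'\}$ with a new site $u'$. This item increases $\alpha(S)$ exactly when it increases $\alpha(S^\circ)$.

(2) We use the standard union bound for matchings in random bipartite graphs (cf.~\cite{ER64}). Let $\pi_M$ be the probability that a $p$-sample of the edges of $K_{M,M}$ has no perfect matching. In that event, Hall's theorem gives vertex sets of sizes $k$ and $M+1-k$, on opposite sides, with no sampled edge between them. Let $j\ge1$ be the smaller size. There are at most $2M^{2j}$ such pairs of sets for a given $j$, and each spans at least $jM/2$ edges. With $z=M^2e^{-pM/2}$, we get $\pi_M\le2\sum_{j\ge1}z^j\le4z$ when $z\le1/2$. The bound $\pi_M\le4z$ is trivial when $z>1/2$.

In a given gadget, some $U\cup\{\xi_i\}$ and some $\{\zeta_j\}\cup U'$ are sampled, except with probability at most $2e^{-pN}$. Fix the least such $i$ and $j$; they are independent of the inner items. It now suffices that the sampled inner items have a perfect matching, and have another after $\xi_i$ and $\zeta_j$ are deleted. So the gadget fails with probability at most
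\[
2e^{-pN}+\pi_N+\pi_{N-1}\le(2+4+4\sqrt e)\,N^2e^{-pN/2}\le13N^2e^{-pN/2}.
\]
A union bound over the links completes the proof.
\end{proof}

\subsection{Hardness Side of the Dichotomy}

\begin{lem}\label{lem:Rhard}
For every effective regular $\mu$, computing $\Val(D,\DM,f,\IR)$ is \#P-hard.
\end{lem}
\begin{proof}
We reduce from the following \#P-complete problem~\cite{Val79b}: given a directed graph $G$ with $m$ arcs and two distinct vertices $s$ and $t$, compute the number $R$ of sets of arcs that contain a path from $s$ to $t$. We may assume that there are no loops, no arcs into $s$, and no arcs out of $t$. Let $\theta$ be given by Lemma~\ref{lem:point}. By the \emph{reliability} of a directed graph with two terminals, we mean the probability that a $\theta$-sample of its arcs has a path from the first terminal to the second.

\emph{Step 1: Adjusting the probability.} Adding one arc in series changes a reliability $x$ to $\theta x$. Adding one in parallel changes it to $\theta+(1-\theta)x$. Both maps contract distances by a factor of at most $\gamma=\max(\theta,1-\theta)<1$, and their images $[0,\theta]$ and $[\theta,1]$ cover $[0,1]$. By taking a preimage $\ell$ times, starting from $1/2$, we find a composition of $\ell$ such maps that sends some point of $[0,1]$ to $1/2$. Applying the corresponding operations to a single arc gives a graph whose reliability is within $\gamma^\ell$ of $1/2$.

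Let $G'$ be obtained by substituting a copy of this graph for each arc of $G$, and let $\rho$ be the reliability of $G'$. The copies behave as independent arcs, so for a suitable $\ell=O(m)$,
\begin{equation}\label{eq:rel}
|\rho-R/2^m|\le m\gamma^\ell\le2^{-m-3}.
\end{equation}
(For the Shapley and Banzhaf values, $\theta=1/2$ and we may simply take $G'=G$.)

\emph{Step 2: From paths to matchings.} Subdivide every arc of $G'$ once, and call its first half \emph{random} and its second half \emph{permanent}. The resulting graph has no parallel arcs. We apply to it the classical vertex-splitting construction, obtaining a simple bipartite graph $H$. It has a site $v^+$ for every vertex $v\ne t$, a site $v^-$ for every vertex $v\ne s$, and a link $\{v^-,v^+\}$ for every $v\notin\{s,t\}$. Each arc $(v,w)$ gives the item $\{v^+,w^-\}$, which is plain if the arc is random and a link if it is permanent.

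Let $S\subseteq H$ contain all links. The links $\{v^-,v^+\}$ form a matching that misses only $s^+$ and $t^-$. Its augmenting paths in $S$ correspond to the directed paths from $s$ to $t$ along the arcs whose items are in $S$. If there is such a path, then $S$ has a perfect matching and $s^+$ is busy. If there is none, then this matching is maximum and $s^+$ is free.

Let $q(p)$ be the probability that $s^+$ is busy in a $p$-sample of $H^{(N)}$. By Lemma~\ref{lem:gadget}, for a suitable $N$ that is polynomial in the size of $G$,
\begin{equation}\label{eq:q}
|q(\theta)-\rho|\le13|L|N^2e^{-\theta N/2}\le2^{-m-3}.
\end{equation}

\emph{Step 3: Using the oracle.} Let $D_r$ be the bipartite graph $H^{(N)}$ with $r+1$ new pendant edges at $s^+$, and let $f$ be one of them. In a sample of $D_r\setminus\{f\}$, the site $s^+$ is free exactly when none of the other $r$ pendant edges is sampled and $s^+$ is free in the sampled part of $H^{(N)}$. By Lemma~\ref{lem:busy}(1),
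\[
1-\Val(D_r,\DM,f,\IR)=\int(1-p)^r\,(1-q(p))\,d\mu(p).
\]
Since $q$ is an integer polynomial of degree at most $|H^{(N)}|$, Lemma~\ref{lem:point} gives $q(\theta)$ after polynomially many oracle calls. By \eqref{eq:rel} and \eqref{eq:q}, the number $R$ is the integer nearest to $2^mq(\theta)$.
\end{proof}

\subsection{Approximation}

Simplifiable FD sets admit an FPRAS for $\Sh(D,\Delta,f,\IR)$~\cite{LK22}. For all other FD sets we prove the following. Throughout this subsection, $n=|D|$.

\begin{thm}\label{thm:gap}
Let $\Delta$ be an FD set that is not simplifiable. For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that, given $D$ and $f$, it is NP-hard to distinguish between
\[
\Sh(D,\Delta,f,\IR)\le n^{-2+\epsilon}\qquad\text{and}\qquad\Sh(D,\Delta,f,\IR)\ge1-n^{-\delta}.
\]
\end{thm}

\begin{cor}\label{cor:approx}
For every FD set, $\Sh(D,\Delta,f,\IR)$ can be approximated in polynomial time with ratio $n$, and also with additive error $1/2$. If $\Delta$ is not simplifiable and $\epsilon\in(0,1/2)$, then neither ratio $n^{1-\epsilon}$ nor additive error $1/2-\epsilon$ is achievable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$ (or $\mathrm{NP}\subseteq\mathrm{BPP}$, for randomized algorithms).
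\end{cor}
\begin{proof}
Every marginal contribution is $0$ or $1$, so the output $1/2$ has additive error $1/2$. If $f$ is in no conflict, then its value is $0$. If it conflicts with $g$, then it contributes in every order that begins with $g,f$, so its value is at least $1/(n(n-1))$, as observed in~\cite{LK22}. In this case the output $1/n$ has ratio $n$.

For large $n$, an approximation with ratio $n^{1-\epsilon}$ is at most $1/n$ in the first case of Theorem~\ref{thm:gap} and exceeds $1/n$ in the second. An approximation with additive error $1/2-\epsilon$ separates the cases at $1/2$.
\end{proof}

The proof of Theorem~\ref{thm:gap} is by reduction from \emph{three-dimensional matching}~\cite{Kar72}. The input consists of disjoint sets $X,Y,Z$ of $k$ \emph{elements} each and a set $T\subseteq X\times Y\times Z$ of triples. A \emph{solution} is a set of $k$ disjoint triples of $T$. We may assume that each element occurs in a triple. We encode the input in networks called testers, combine testers into a network with the required gap, and finally realize that network under $\Delta_1,\dots,\Delta_4$.

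Fix an integer $K\ge13$ with $\epsilon(K+4)>10$. Let $h=\max(2k^3,h_0)$, where $h_0$ is a sufficiently large constant that depends on $\epsilon$ and $K$.

\subsubsection{Two Testers}
A \emph{copy} of a triple $\tau$ is a pair $t=(\tau,i)$ with $1\le i\le h^7$. We write $w\in t$ when $w$ is one of the three elements of $\tau$. In both testers the elements are sites, and one site is designated as the \emph{port}.

The \emph{covering tester} has sites $o_0,\dots,o_k$, and its port is $o_0$. For every copy $t$ of a triple of $T$, it has a site $l_t$, a set $R_t=\{r_{t,w}:w\in t\}$ of three sites, and the following items:
\begin{itemize}
\item the plain items $\{w,r_{t,w}\}$ for $w\in t$;
\item the link $\{l_t\}\cup R_t$, with ends $\{l_t\}$ and $R_t$;
\item the links $\{l_t,o_i\}$ for $0\le i\le k$.
\end{itemize}

The \emph{packing tester} has a new element $x^*$ as its port, and uses the triples of $T^*=T\cup(\{x^*\}\times Y\times Z)$. For every copy $t$ of a triple of $T^*$, it has sites $c_{t,w}$ and $d_{t,w}$ for $w\in t$, and the following items:
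\begin{itemize}
\item the plain item $\{c_{t,w}:w\in t\}$;
\item the links $\{c_{t,w},d_{t,w}\}$ and $\{d_{t,w},w\}$ for $w\in t$.
\end{itemize}

Each tester uses at most $h$ triples and has $O(h^9)$ items. A copy is \emph{intact} in a subset $S$ of a tester if all of its plain items are in $S$. We call $S$ \emph{complete} if it contains all links and every triple used by the tester has an intact copy.

\begin{lem}\label{lem:tester}
In a complete subset of either tester, the port is free if and only if $T$ has a solution.
\end{lem}
\begin{proof}
Consider the covering tester. Every item contains exactly one site that is an element or an $l_t$, so a packing that uses all of these sites is maximum. Given a solution, choose intact copies $t_1,\dots,t_k$ of its triples. Take their plain items, the links $\{l_{t_i},o_i\}$ for $1\le i\le k$, and the link $\{l_t\}\cup R_t$ for every other copy $t$. This is a maximum packing that avoids $o_0$.

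Conversely, let $P$ be a maximum packing that avoids $o_0$. It uses every $l_t$, since otherwise we could add $\{l_t,o_0\}$. It also uses every element $w$. Otherwise, take an intact copy $t$ with $w\in t$, replace $\{l_t\}\cup R_t$ by $\{l_t,o_0\}$ if the former is in $P$, and add $\{w,r_{t,w}\}$; this enlarges $P$. Now, if $P$ contains a plain item of a copy $t$, then it must pair $l_t$ with one of $o_1,\dots,o_k$. Hence at most $k$ triples cover all $3k$ elements, and they form a solution.

Consider the packing tester, and let $b$ be its number of copies. A packing contains at most four items of a copy $t$. It contains four only by taking the plain item and the three links $\{d_{t,w},w\}$. On the other hand, the three links $\{c_{t,w},d_{t,w}\}$ are always available and use no element. Thus a maximum packing has size $3b+\nu(T^*)$, where $\nu$ denotes the largest number of disjoint triples. Likewise, the largest packing that avoids $x^*$ has size $3b+\nu(T)$. If $\nu(T)=k$, then $\nu(T^*)=k$ as $|Y|=k$. If $\nu(T)<k$, then a maximum family of disjoint triples of $T$ misses some $y\in Y$ and $z\in Z$, and adding $(x^*,y,z)$ shows that $\nu(T^*)>\nu(T)$.
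\end{proof}

\subsubsection{Creating the Gap}
Choose one of the two testers. The network $H$ has a plain item $f=\{u_0,u'\}$ and $h^2$ \emph{branches} on pairwise disjoint sets of new sites. Branch $j$ has a site $u_j$ and is attached to $u_0$ by the plain item $g_j=\{u_0,u_j\}$. It consists of:
\begin{itemize}
\item its own instance of the tester, with a link between $u_j$ and the port;
\item $h^K$ \emph{stars}. A star has a new site $\omega$, a plain item $\{u_j,\omega\}$ called its \emph{stem}, and $h^2$ plain items called \emph{rays}, each consisting of $\omega$ and another new site.
\end{itemize}
The final network is $H^{(N)}$ with $N=h^3$. The stars account for $\Theta(h^{K+4})$ items, and everything else for $O(h^2\cdot h^9\cdot h^6)=O(h^{17})$ items. Hence the number of items is $n=\Theta(h^{K+4})$.

The testers are dependable only for $p\ge h^{-2}$. The purpose of the stars is to keep $\partial_f(p)$ small below this threshold, while having almost no effect for $p\ge h^{-1}$.

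\begin{lem}\label{lem:gap}
In a database that realizes $H^{(N)}$, the Shapley value of $f$ for $\IR$ is at most $17h^{2-2K}$ if $T$ has a solution, and at least $1-2/h$ if it has none.
\end{lem}
\begin{proof}
Let $S$ be a $p$-sample of $H^{(N)}\setminus\{f\}$. By Lemma~\ref{lem:busy}(1), $\partial_f(p)$ is the probability that $u_0$ is busy in $S$. We write $\beta$ for a bound of the form $h^{O(1)}e^{-h/2}$ that does not depend on $p$.

Call $S$ \emph{typical} if it is good and $S^\circ$ is complete in each of the testers. For $p\ge h^{-2}$ we have $pN\ge h$. Also, a given triple in a given tester has no intact copy with probability at most $(1-p^3)^{h^7}\le e^{-h}$. By Lemma~\ref{lem:gadget}(2), $S$ is then typical except with probability $\beta$. For typical $S$, Lemma~\ref{lem:gadget}(1) lets us determine the status of $u_0$ in $S^\circ$.

\emph{Suppose that $T$ has no solution}, and let $p\ge h^{-1}$. Then $(1-p)^{h^2}\le e^{-h}$. So, except with probability $\beta$, the set $S$ is typical, contains a ray of every star, and contains some $g_j$. In this event every port is busy in its tester by Lemma~\ref{lem:tester}, and every $\omega$ is busy among the sampled rays of its star. By Lemma~\ref{lem:busy}(2), every $u_j$ is free in its branch of $S^\circ$. A second application shows that $u_0$ is busy. Therefore
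\[
\int_0^1\partial_f(p)\,dp\ge(1-1/h)(1-\beta)\ge1-2/h.
\]

\emph{Suppose that $T$ has a solution.} If $S$ is typical, then every port is free in its tester. By Lemma~\ref{lem:busy}(2), every $u_j$ is busy in its branch of $S^\circ$, and so $u_0$ is free. Hence $\partial_f(p)\le\beta$ for $p\ge h^{-2}$.

Now let $p<h^{-2}$. Call a star \emph{bare} if $S$ contains its stem and none of its rays. If every branch $j$ with $g_j\in S$ has a bare star, then $u_0$ is free in $S$, whatever the state of the gadgets. Indeed, in a maximum packing we can exchange $g_j$ for the stem of that star. The stars are bare independently, each with probability $p(1-p)^{h^2}\ge p/4$. A union bound over the branches gives $\partial_f(p)\le h^2p\,e^{-ph^K/4}$. Therefore
\[
\int_0^1\partial_f(p)\,dp\le h^2\int_0^\infty p\,e^{-ph^K/4}\,dp+\beta=16h^{2-2K}+\beta\le17h^{2-2K}.\qedhere
\]
\end{proof}

\subsubsection{Realization by Databases}
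The first three encodings below follow the encodings of satisfiability in~\cite{LK17b}.

\begin{lem}\label{lem:real123}
With the covering tester, a database that realizes $H^{(N)}$ can be constructed in polynomial time under each of $\Delta_1$, $\Delta_2$ and $\Delta_3$.
\end{lem}
\begin{proof}
Merge each set $R_t$ into one site $r_t$. The items become the distinct edges of a simple bipartite graph. Its left side consists of the elements, the sites $l_t$, the sites $u_j$ for $j\ge1$, the outer sites of the rays, and $u'$. Its right side consists of the sites $r_t$, $o_i$, $\omega$ and $u_0$. In each gadget, taking $U$ to be the left end, we put the $\xi_i$ on the right and the $\zeta_j$ on the left.

Give all elements one common label, and give every other left site a label of its own. Denote the label of $v$ by $\lambda(v)$. Two distinct edges have the same right endpoint and equally labeled left endpoints exactly when they are plain items of the same copy. These are also exactly the pairs of disjoint items that became adjacent by the merging. So distinct edges $(v,w)$ and $(v',w')$ come from intersecting items if and only if
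\begin{equation}\label{eq:conflict}
v=v',\qquad\text{or}\qquad w=w'\ \text{ and }\ \lambda(v)\ne\lambda(v').
\end{equation}
Represent the edge $(v,w)$ by the fact
\[
(v,w,\lambda(v))\ \text{ for }\Delta_1,\qquad
(v,w,\langle w,\lambda(v)\rangle)\ \text{ for }\Delta_2,\qquad
(v,\lambda(v),w)\ \text{ for }\Delta_3.
\]
In each case, two distinct facts violate the first FD exactly under the first alternative of \eqref{eq:conflict}, and the second FD exactly under the second.
\end{proof}

\begin{lem}\label{lem:real4}
With the packing tester, a database that realizes $H^{(N)}$ under $\Delta_4$ can be constructed in polynomial time.
\end{lem}
\begin{proof}
View facts as points. A \emph{line} is obtained by fixing two coordinates, as in $(a,*,c)$. Two distinct points conflict under $\Delta_4$ exactly when they lie on a common line. A \emph{drawing} of a network assigns distinct lines to its sites and distinct points to its items so that:
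\begin{enumerate}
\item[(a)] the point of an item is on the line of a site if and only if the item contains the site;
\item[(b)] a line that is assigned to no site contains at most one assigned point.
\end{enumerate}
The points of a drawing realize the network. We first draw $H$, and then insert the gadgets.

Use distinct constants for the elements and copies of all testers, and one further constant $0$. For a copy $t$ of $(x,y,z)$, place the plain item at $(t,t,t)$, and continue as follows.
\[
\begin{array}{c||c|c|c||c|c}
w & \text{line of }c_{t,w} & \text{line of }d_{t,w} & \text{line of }w & \{c_{t,w},d_{t,w}\} & \{d_{t,w},w\}\\\hline
x & (*,t,t) & (x,t,*) & (x,*,0) & (x,t,t) & (x,t,0)\\
y & (t,*,t) & (*,y,t) & (0,y,*) & (t,y,t) & (0,y,t)\\
z & (t,t,*) & (t,*,z) & (*,0,z) & (t,t,z) & (t,0,z)
\end{array}
\]
The three lines through $(t,t,t)$ are those of its sites. Each of the six links lies on the lines of its two sites. Their third lines are $(x,*,t)$, $(*,t,0)$, $(t,y,*)$, $(0,*,t)$, $(*,t,z)$ and $(t,0,*)$. These are unassigned, and since they mention $t$, they can contain only points of the same copy. By inspection, each contains just one.

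The items outside the testers form a tree in which all ports are at distance two from $u_0$. Use new constants for the sites of this tree other than the ports. Assign $(v,*,0)$ to each site $v$ at even distance from $u_0$, which agrees with the lines of the ports. Assign $(*,w,0)$ to each site $w$ at odd distance, and place the item $\{v,w\}$ at $(v,w,0)$. Its third line $(v,w,*)$ is unassigned and contains no other point. This completes a drawing of $H$.

Now replace the links one at a time. Each has two sites, so up to a permutation of the coordinates, it is at a point $(a,b,c)$ and its ends $U$ and $U'$ have the lines $(a,*,c)$ and $(*,b,c)$. Take new constants $a_1,\dots,a_N,b_1,\dots,b_N$. Assign $(*,b_i,c)$ to $\xi_i$ and $(a_j,*,c)$ to $\zeta_j$. Remove $(a,b,c)$, and place $U\cup\{\xi_i\}$, $\{\xi_i,\zeta_j\}$ and $\{\zeta_j\}\cup U'$ at $(a,b_i,c)$, $(a_j,b_i,c)$ and $(a_j,b,c)$, respectively. The new lines contain no old points. Each new point lies on the lines of its two sites, while its third line is unassigned and contains no other point. Hence (a) and (b) are preserved.
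\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
A fact-wise reduction preserves both $n$ and the Shapley value. By Theorem~\ref{thm:factwise}(2), we may therefore assume that $\Delta$ is one of $\Delta_1,\dots,\Delta_4$. Lemmas~\ref{lem:real123} and~\ref{lem:real4} give, in polynomial time, a database with $n=\Theta(h^{K+4})$ facts to which Lemma~\ref{lem:gap} applies. Since $\epsilon(K+4)>10$, we have $2-2K<(K+4)(-2+\epsilon)$. Thus, when $h_0$ is large enough, $17h^{2-2K}\le n^{-2+\epsilon}$, and $2/h\le n^{-\delta}$ for $\delta=1/(K+5)$.
\end{proof}

\section{Measures $\Id$ and $\IMC$: Beyond the Shapley Value}\label{sec:other}

The hardness proof for $\IMC$ in~\cite{LK22} recovers the measure by summing the Shapley values of all facts. Other semivalues lack this summation property. We treat $\Id$ and $\IMC$ together, combining Lemma~\ref{lem:point} with interpolation by pendant edges in the style of Valiant~\cite{Val79b}.

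\begin{lem}\label{lem:otherhard}
For every effective regular $\mu$ and each $\I\in\{\Id,\IMC\}$, computing $\Val(D,\DM,f,\I)$ is \#P-hard.
\end{lem}
\begin{proof}
For a bipartite graph $G$, let $Z_G(p)$ be the probability that a $p$-sample of its edges is a matching. Let $Y_G(p)$ be the expected number of maximal matchings of the sample. Let $D_r$ be the disjoint union of $G$ and a star with $r+1$ edges, one of which is $f$.

For $\Id$, the fact $f$ contributes exactly when the sample of $G$ is a matching and precisely one other edge of the star is sampled. Hence
\[
\Val(D_{r+1},\DM,f,\Id)=(r+1)\int(1-p)^r\,pZ_G(p)\,d\mu(p).
\]
For $\IMC$, the number of maximal matchings is multiplicative over disjoint unions, and a star with $i$ edges has $\max(1,i)$ of them. So in $D_r$ we have $\partial_f(p)=(1-(1-p)^r)Y_G(p)$, and
\[
\Val(D_{r+1},\DM,f,\IMC)-\Val(D_r,\DM,f,\IMC)=\int(1-p)^r\,pY_G(p)\,d\mu(p).
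\]
By Lemma~\ref{lem:point}, the respective oracles let us compute $Z_G(\theta)$ and $Y_G(\theta)$ for every bipartite $G$.

We use each of them to compute the number $\mathrm{pm}(G)$ of perfect matchings, which is \#P-hard~\cite{Val79a}. Let $G$ have $n$ vertices, with $n$ even, and $m$ edges. Let $G_j$ be obtained by attaching $j$ pendant edges to every vertex. A matching of $G_j$ consists of a matching $M$ of $G$ and one pendant edge at each vertex of some set $W$ of vertices missed by $M$.

With $\lambda=\theta/(1-\theta)$, this description gives
\[
Z_{G_j}(\theta)=(1-\theta)^{m+jn}\sum_M\lambda^{|M|}(1+j\lambda)^{n-2|M|}.
\]
The sum is a polynomial of degree at most $n$ in $1+j\lambda$, so we can interpolate it from $j=0,\dots,n$. Its constant term is $\lambda^{n/2}\mathrm{pm}(G)$.

A matching is a maximal matching of the sample exactly when its edges are sampled and no edge between two unmatched vertices is. Let $U$ be the set of vertices of $G$ that are missed by $M$ and are not in $W$, and let $e(U)$ count the edges of $G$ inside $U$. Then
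\[
Y_{G_j}(\theta)=\sum_{M,W}\theta^{|M|}(j\theta)^{|W|}(1-\theta)^{e(U)+j|U|}=\sum_{a,b=0}^{n}c_{a,b}\,j^a\big((1-\theta)^b\big)^j,
\]
where we grouped the terms by $a=|W|$ and $b=|U|$, and $0^0=1$. The coefficients do not depend on $j$, and $c_{0,0}=\theta^{n/2}\mathrm{pm}(G)$. The numbers $(1-\theta)^b$ are distinct and nonzero. So the sequences $j\mapsto j^a(1-\theta)^{bj}$ form a basis of the solutions of the linear recurrence with characteristic polynomial $\prod_{b=0}^n(x-(1-\theta)^b)^{n+1}$. A solution is determined by its first $(n+1)^2$ terms. The equations for $0\le j<(n+1)^2$ are therefore nonsingular, and they yield $c_{0,0}$.
\end{proof}

\section{The Upper Bounds}\label{sec:upper}

\subsection{Tractability Side}
The algorithms of~\cite{LK22} use dynamic programming over the blocks that an lhs chain induces, and that article notes that they also apply to the Banzhaf value. For completeness, we give a short version of the argument that covers all effective semivalues.

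\begin{lem}\label{lem:easy}
If $\Delta$ has an lhs chain, then the numbers $T_k(D)$ are computable in polynomial time for each of $\Id$, $\IR$ and $\IMC$.
\end{lem}
\begin{proof}
Every database $D$ with at least two facts can be split into nonempty parts $D_1$ and $D_2$ such that either no pair across the parts conflicts, or every such pair does. If $D$ is consistent, any split works. Otherwise, let $X\to Y$ be a violated FD with the smallest left-hand side, and fix $g\in D$. If the facts do not all agree on $X$, let $D_1$ consist of those that agree with $g$ on $X$. No pair across conflicts, since the left-hand side of every violated FD contains $X$. If all facts agree on $X$, let $D_1$ consist of those that agree with $g$ on $Y$. Then every pair across conflicts. Splitting recursively gives a binary tree with $|D|$ leaves.

At each node we count, for all $k$ and $a$, the subsets $E$ with $|E|=k$ and $\alpha(E)=a$. For $E_1\subseteq D_1$ and $E_2\subseteq D_2$, the value $\alpha(E_1\cup E_2)$ is the sum of $\alpha(E_1)$ and $\alpha(E_2)$ for a split of the first kind, and their maximum for the second. So the counts at a node follow from those at its children in polynomial time. They determine $T_k$ for $\IR$, since $\IR(E)=k-a$, and for $\Id$, since $E$ is inconsistent exactly when $a<k$.

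For $\IMC$, let $F_D(z)=\sum_kT_k(D)z^k$, which is $1+z$ for a single fact. For a split of the first kind, $F_D=F_{D_1}F_{D_2}$. For the second kind, the repairs of a nonempty set are the repairs of its nonempty parts, and so
\[
F_D-1=(F_{D_1}-1)(1+z)^{|D_2|}+(F_{D_2}-1)(1+z)^{|D_1|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Equivalent FD sets have the same conflicts, so tractability follows from Observation~\ref{obs:sums} and Lemma~\ref{lem:easy}. Hardness follows from Theorem~\ref{thm:factwise}(1) and Lemmas~\ref{lem:Rhard} and~\ref{lem:otherhard}.

For membership in $\FPP$, it is again enough to compute $T_k$. For $\Id$ it counts inconsistent subsets, and for $\IMC$ it counts pairs of a subset and one of its repairs. Both are \#P functions. For $\IR$ it counts the pairs $(E,i)$ with $|E|=k$ and $1\le i\le\IR(E)$. This condition is in coNP, so $T_k$ is in $\#\mathrm{P}^{\mathrm{NP}}$. Toda and Watanabe~\cite{TW92} proved that every function in $\#\mathrm{PH}$, a class that contains $\#\mathrm{P}^{\mathrm{NP}}$, is in $\FPP$.
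\end{proof}

\subsection{Generalization to Multiple Relations}
Facts of different relations never conflict. If the FDs of every relation have an lhs chain up to equivalence, then the recursion of Lemma~\ref{lem:easy} can start by separating the relations, and tractability follows. Each lower bound holds as soon as one relation meets its hypothesis, since the other relations can be left empty. The proof of membership in $\FPP$ is unchanged.

\section{Conclusions}\label{sec:conc}

Together with the results of~\cite{LK22}, our theorems divide the FD sets into three classes with respect to the Shapley value of the repair cost. With an lhs chain, up to equivalence, the value is computable in polynomial time. For the other simplifiable sets, it is $\FPP$-complete and has an FPRAS. For the rest, it is $\FPP$-complete, and improving the trivial ratio by a factor of $n^\epsilon$ is NP-hard. The boundary for exact computation is the same for all three measures and all effective regular semivalues.

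We have not treated approximation for $\IMC$, which is tied to the approximate counting of repairs~\cite{CLPS21}. Our reductions also use facts that take part in many conflicts, and they do not determine the complexity of exact computation when each fact has a bounded number of conflicts. Finally, Lemma~\ref{lem:gadget} refers only to the pattern of conflicts, so it may be of use for other constraints whose violations are pairs of facts.

\end{document}
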